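# The Asymptotic Regret of Combinatorial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial Thompson sampling (CTS) is a standard way to learn routes, allocations and ranked lists. Its regret is $O(\log T)$, but outside special cases the coefficient of $\log T$ has only been bounded. We show that, in combinatorial bandits with probabilistically triggered arms, the exploration counts of CTS almost surely approach solutions of a deterministic reflection problem on the time scale $\log t$. For linear rewards and Gaussian outcomes this determines the coefficient exactly, for every action set and almost every mean vector: CTS solves a proportional fairness program. The coefficient is at most $\sqrt K$ times the instance-optimal constant $C^*$, where $K$ bounds the size of an action, and this factor is sharp. For Beta posteriors and $m$ base arms we prove the tight bound $O(\sqrt K C^*+m)$, also when the arms are triggered at random. Finally, in the general model the coefficient need not exist. With four actions, the expected regret divided by $\log T$ can oscillate forever, by an arbitrarily large factor.

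## I. Introduction

How much delay does a router accumulate while Thompson sampling learns its best path? Could a more careful learner pay much less on the same network? Is the long-run price of learning described by a single number at all? For the classical multi-armed bandit (MAB) the answers are known. Thompson sampling has regret $(C+o(1))\log T$, where $C$ is the Lai–Robbins constant [2]–[4]. Network problems are harder because actions share components, so trying one action changes what is known about others.

The combinatorial MAB with probabilistically triggered arms (CMAB-PTA) models this sharing [7]. The learner selects a *super arm*, which triggers a random set of *base arms* whose outcomes are observed. Hüyük and Tekin [1] proved that CTS has logarithmic regret in this model, and found that it performs very well in networking experiments. Their bound and its successors are measured against the hardest instances with given gaps. They do not say what CTS pays on a given instance, or how this compares with the least possible coefficient $C^*$, the Graves–Lai constant [5].

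We answer these questions through the following mechanism. CTS plays a suboptimal super arm when the evidence against it falls to the level $\log t$, and each play also adds evidence against other super arms. Theorem 1 turns this into a limit theorem. Theorem 2 solves the limiting problem for linear Gaussian semi-bandits, which gives the exact coefficient and its sharp ratio to $C^*$. Theorem 3 gives a tight comparison with $C^*$ for the Beta algorithm of [1]. Theorem 4 shows that exploration by this algorithm can cycle, so that no formula for the coefficient can cover all of CMAB-PTA.

Section II reviews related work. Sections III and IV give the model and its applications. Section V states the results, Sections VI–IX prove them, and Section X concludes.

## II. Related Work

Wang and Chen [9] bounded the regret of CTS without triggering, and [1] added triggering. The dependence on the size of super arms was improved in [10] and [11], the latter under the triggering probability modulated (TPM) condition of [8]. Zhang and Combes showed that CTS can have an exponentially long transient [12] and proposed a variant that avoids it [13]. We study the logarithmic term that remains after the transient.

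Exact coefficients are known when exploration decouples across arms, as in the MAB [3], [4] and top-$k$ selection [14]. Limit laws for the MAB appear in [18], [19]. For coupled actions, the closest work is by Gopalan, Mannor and Mansour [15]. For finitely supported priors, they bound the regret with high probability by an optimization problem over paths of play counts. We share their view of actions being eliminated at evidence level $\log T$. We constrain the path from both sides at every intermediate time, which is what allows the coefficient to be identified.

The benchmark $C^*$ is studied for semi-bandits in [6], [17]. In linear bandits, optimism and Thompson sampling can be arbitrarily far from it [16]. We also use two ideas from network theory: Kelly's proportional fairness program [20], and the spiraling solution of a Skorokhod reflection problem found by Bernard and El Kharroubi [21] (see also [22]).

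**Table I.** Results on $\mathrm{Reg}(T)/\log T$. Here $\tilde K$ is the largest triggering set size, $\Delta_i$ and $p_i$ are the smallest gap and triggering probability of arm $i$, and smoothness constants are omitted.

| Publ. | Setting | Result |
|---|---|---|
| [1] | Lipschitz, triggering | $O(\sum_i\tilde K/(p_i\Delta_i))$ |
| [11] | TPM, triggering | $O(\sum_i\log\tilde K/\Delta_i)$ |
| [14] | Top-$k$ selection | Exact limit |
| Theorem 2 | Linear, Gaussian, any action set | Exact limit; sharp bound $\sqrt K C^*$ |
| Theorem 3 | Two-sided TPM, Beta, triggering | Tight bound $O(\sqrt K C^*+m)$ |
| Theorem 4 | TPM, Beta, triggering | The limit need not exist |

## III. Problem Formulation

### A. Base Arm Outcomes

There are $m$ base arms with unknown mean vector $\mu$.

**Assumption 1.** Outcomes are independent across arms and rounds. They are either Bernoulli with $\mu\in[0,1]^m$, or Gaussian with known variances $v_i>0$.

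Let $d_i(x)$ be the Kullback–Leibler divergence from the law with mean $\mu_i$ to the law with mean $x$. Let $\Theta_i=\{x:d_i(x)<\infty\}$, which is $(0,1)\cup\{\mu_i\}$ or $\mathbb R$. The function $d_i$ is convex and has compact sublevel sets.

### B. Super Arms and the Triggering Process

In round $t$ the learner selects $S(t)$ from a finite set $\mathcal I$ and observes the outcomes of a triggered set $S'(t)\supseteq S(t)$.

**Assumption 2.** Arms are triggered one at a time. The choice of the next arm, or of stopping, is a fixed function of $S(t)$, the outcomes already revealed in that round, and fresh randomness.

Thus an arm's own outcome does not affect whether it is seen. Let $p_i^S$ be the probability under $\mu$ that $S$ triggers $i$. Let $\tilde S=\{i:p_i^S>0\}$, and let $p^*$ be the least nonzero $p_i^S$.

### C. Reward

The expected reward of $S$ under a mean vector $\theta$ is $r(S,\theta)$.

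**Assumption 3.** The function $r(S,\cdot)$ is affine in each coordinate and depends only on the coordinates in $\tilde S$.

The first property is automatic for independent Bernoulli outcomes. The second follows from the Lipschitz assumption of [1]. A *linear semi-bandit* has $S'(t)=S(t)$ and $r(S,\theta)=\sum_{i\in S}\theta_i$.

**Assumption 4.** All super arms that are optimal at $\mu$ have the same reward function and the same triggering set.

Fix an optimal $S^*$. Put $r^*=r(S^*,\mu)$, $\Delta_S=r^*-r(S,\mu)$ and $\mathcal I^-=\{S:\Delta_S>0\}$. Define
$$F_S=\tilde S\setminus\tilde S^*,\qquad F=\bigcup_S F_S,\qquad K=\max_S|F_S|.$$
The arms in $F$ can be observed only by incurring regret. The next assumption is used only in Theorem 3.

**Assumption 5** (Two-sided TPM). Each $r(S,\cdot)$ is nondecreasing. There are $B>0$ and $\kappa\ge1$ such that, for $S\in\mathcal I^-$ and $x\ge0$ supported on $F_S$ with $\mu+x\in[0,1]^m$,
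$$\frac B\kappa\sum_ip_i^Sx_i\le r(S,\mu+x)-r(S,\mu)\le B\sum_ip_i^Sx_i .$$

### D. Regret

Let $M_S(t)$ and $N_i(t)$ count the plays of $S$ and the observations of $i$ in rounds before $t$. Sums over $S$ below range over $\mathcal I^-$. The regret is $\mathrm{Reg}(T)=\sum_S\Delta_S\mathbb EM_S(T+1)$.

For $S\in\mathcal I^-$ and $n\in\mathbb R_+^F$, define
$$\Lambda_S=\Big\{\theta\in\prod_i\Theta_i:\ \theta_i=\mu_i\text{ for }i\notin F_S,\ r(S,\theta)\ge r^*\Big\},\qquad I_S(n)=\inf_{\theta\in\Lambda_S}\sum_{i\in F_S}n_id_i(\theta_i),$$
with $\inf\emptyset=\infty$. This is the evidence against $S$ supplied by observation counts $n$.

An allocation $\eta\in\mathbb R_+^{\mathcal I^-}$ yields counts $n_i(\eta)=\sum_Sp_i^S\eta_S$ and has cost $C(\eta)=\sum_S\Delta_S\eta_S$. It is *feasible* if $I_S(n(\eta))\ge1$ for all $S\in\mathcal I^-$. The Graves–Lai constant is
$$C^*=\inf\{C(\eta):\eta\text{ feasible}\}.$$
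Any policy with subpolynomial regret on every instance has $\liminf\mathrm{Reg}(T)/\log T\ge C^*$ [5], [6]. We use this fact only to interpret our results.

## IV. Networking Applications

### A. Routing Delay and Channel Allocation

Minimum-delay routing and the matching of users to channels are linear semi-bandits. Here $K$ is at most the number of hops or users. More generally, suppose $S$ activates arm $i$ with a known probability $p_i^S$, and the reward is the sum of the active outcomes. Then Assumption 5 holds with $B=\kappa=1$.

### B. Routing Reliability

A packet follows a path until a link fails, so $r(S,\theta)=\prod_{i\in S}\theta_i$. Let $\mu\in(0,1)^m$. Telescoping along the path gives the upper bound in Assumption 5 with $B=1$. Expanding the product gives the lower bound with $\kappa=1/\min_Sr(S,\mu)$.

### C. Cascading Bandits

A user scans a list until the first attractive item, so $r(S,\theta)=1-\prod_{i\in S}(1-\theta_i)$. For $\mu\in(0,1)^m$, Assumptions 1–3 hold here and in the coverage and influence models of [1].

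## V. Combinatorial Thompson Sampling

CTS starts from independent priors, uniform in the Bernoulli model and $\mathcal N(0,v_i)$ in the Gaussian model. In round $t$ it does the following.

1. Draw each $\theta_i(t)$ independently from the posterior of arm $i$.
2. Select $S(t)\in\arg\max_Sr(S,\theta(t))$.
3. Update the posteriors of the arms in $S'(t)$.

In the Bernoulli model this is Algorithm 1 of [1].

### A. Regret of CTS in the General Model

**Definition 1.** A *fluid path* is a Lipschitz map $y:[0,\infty)\to\mathbb R_+^{\mathcal I^-}$ with $y(0)=0$ such that, writing $n(s)=n(y(s))$, the following hold for every $S\in\mathcal I^-$:

- (F1) $I_S(n(s))\ge s$ for all $s$.
- (F2) $0\le y_S'(s)\le1/I_S(p^S)$ for almost all $s$.
- (F3) $I_S(n(s))=s$ for almost all $s$ with $y_S'(s)>0$.

Let $C_-$ and $C_+$ be the infimum and supremum of $C(y(1))$ over fluid paths.

**Theorem 1.** *Under Assumptions 1–4, almost surely, every sequence $T_k\to\infty$ has a subsequence along which $s\mapsto(M_S(T_k^s)/\log T_k)_{S\in\mathcal I^-}$ converges locally uniformly to a fluid path. Moreover,*
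$$C_-\le\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le C_+ .$$

The coefficient is therefore determined whenever all fluid paths have the same cost.

For example, take a cascading bandit with $1>\mu_1>\dots>\mu_m>0$, in which each $k$-subset has one prescribed display order. For $i>k$ let $S_i=\{1,\dots,k-1,i\}$, so that $I_{S_i}(n)=n_id_i(\mu_k)$. For any other suboptimal $S$, each $\theta\in\Lambda_S$ has $\theta_i>\mu_k$ for some $i>k$. By (F1) and Lemma 1(a) below, $I_S(n(s))>s$ for $s>0$, so $y_S=0$. The fluid path is then unique, and
$$\frac{\mathrm{Reg}(T)}{\log T}\to\sum_{i>k}\frac{\Delta_{S_i}}{p_i^{S_i}d_i(\mu_k)}.$$

### B. Exact Regret of CTS in Linear Semi-Bandits

Consider the program
$$\max_{w>0}\ \sum_{i\in F}v_i\log w_i\quad\text{subject to}\quad\sum_{i\in F_S}w_i\le\frac{\Delta_S^2}2\quad(S\in\mathcal I^-).\tag{1}$$
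This is proportional fairness [20], with base arms as flows and super arms as links of capacity $\Delta_S^2/2$. Let $w$ be its unique solution and $\eta$ any vector of Lagrange multipliers.

**Theorem 2.** *Consider a Gaussian linear semi-bandit with a unique optimal super arm.*

*(a) Almost surely, $N_i(T)/\log T\to v_i/w_i$ for every $i\in F$.*

*(b) For Lebesgue-almost every $\mu$, the cost $C(\eta)$ does not depend on the choice of $\eta$, and*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\sum_S\eta_S\Delta_S .$$

*(c) For every $\mu$ with a unique optimum, $\limsup\mathrm{Reg}(T)/\log T\le\sqrt K\,C^*$. For each $K\ge2$, no smaller factor is valid for all instances.*

So the number of plays of a super arm, per unit of $\log T$, is its link price. As an illustration, take unit variances and two suboptimal super arms, with $F_S=\{1\}$ and $\{1,2\}$ and with gaps $\alpha$ and $\beta$. The coefficient is $4/\beta$ if $\beta\le\sqrt2\alpha$, and $2/\alpha+2/(\alpha+\beta)$ otherwise.

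The theorem also identifies what CTS optimizes. Every feasible $\eta'$ satisfies
$$\sum_S\eta'_S\Delta_S^2\ge2\sum_S\eta'_S\sum_{i\in F_S}\frac{v_i}{n_i(\eta')}=2\sum_{i\in F}v_i,$$
with equality for the multipliers $\eta$. CTS thus minimizes the sum of *squared* gaps, and (c) is the exact worst-case price of this mismatch. A bound of the form in [11], combined with (9) below, gives the factor $O(\sqrt K\log K)$.

The same program governs Beta posteriors when the gaps are small.

**Corollary 1.** *Consider a Bernoulli linear semi-bandit with super arms of equal size and $\mu=x\mathbf 1+\varepsilon h$, where $x\in(0,1)$. For almost every $h$, as $\varepsilon\downarrow0$, both $\varepsilon C_-$ and $\varepsilon C_+$ converge to the coefficient in Theorem 2(b) for means $h$ and variances $x(1-x)$.*

### C. Regret of CTS with Beta Posteriors

**Theorem 3.** *In the Bernoulli model with $\mu\in(0,1)^m$, under Assumptions 1–5,*
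$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le650\,\kappa^3\sqrt K\,C^*+1600\,\kappa^2Bm .$$
*Already for linear semi-bandits, neither $\sqrt K$ nor $m$ can be replaced by a quantity of smaller order.*

We have not optimized the constants. For the problems in Section IV-A, they do not depend on the gaps, the means or the triggering probabilities.

### D. Regret of CTS without a Limit

**Theorem 4.** *For every $R>0$ there is a Bernoulli instance with five base arms and four super arms on which*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}>R\,\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}.$$
*The instance satisfies Assumptions 1–4, as well as the Lipschitz, TPM and monotonicity assumptions of [1].*

The environment is stationary and the regret is an expectation. Nevertheless, three suboptimal super arms take turns being explored, in a cycle of nearly constant length in $\log\log T$.

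## VI. Proof of Theorem 1

### A. Preliminaries

Write $\mathbb P_t$ for probability given the history before round $t$, and $M(t)=\sum_SM_S(t)$. By Assumptions 1 and 2, the successive observations of the arms can be generated in advance as $m$ independent i.i.d. sequences.

After $n$ observations, the posterior density of arm $i$ is proportional to $e^{-V_{i,n}}$, where $V_{i,n}$ is convex with minimum $0$. The integrals $\int e^{-V_{i,n}}$ are bounded in $n$. By the strong law, almost surely,
$$V_{i,n}/n\to d_i\quad\text{uniformly on compact subsets of }\Theta_i.\tag{2}$$

Choose $\rho_0>0$ such that $r(S,\theta)<r(S^*,\theta)$ whenever $S\in\mathcal I^-$ and $|\theta_i-\mu_i|\le\rho_0$ on $\tilde S\cup\tilde S^*$. In the Bernoulli model, also take $\rho_0$ below every nonzero $\mu_i$ and $1-\mu_i$.

Given $\rho\in(0,\rho_0]$, call coordinate $i$ *bad* if $|\theta_i-\mu_i|>\rho$. Let $q_{i,n}$ be the posterior probability of this after $n$ observations. Put $o_{i,n}=q_{i,n}/(1-q_{i,n})$ and $O_i=\sum_{n\ge0}o_{i,n}$. The variables $O_i$ are independent.

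### B. Facts and Lemmas

**Lemma 1.** *(a) $I_S$ is nondecreasing, positively homogeneous and superadditive, and $I_S(p^S)>0$. If $\Lambda_S\ne\emptyset$ and $n>0$ on $F_S$, then the infimum is attained and $I_S$ is continuous at $n$.*

*(b) Each $\theta\in\Lambda_S$ is a limit of points $\theta'\in\Lambda_S$ with $r(S,\theta')>r^*$.*

*Proof.* (a) The function $I_S$ is an infimum of nonnegative linear functions of $(n_i)_{i\in F_S}$. This gives the first three properties and concavity, hence continuity on the open orthant. Each $\theta\in\Lambda_S$ has a coordinate in $F_S$ at distance more than $\rho_0$ from $\mu$, so $I_S(p^S)>0$. Compact sublevel sets give attainment.

(b) Vary only the coordinates where $\theta_i\ne\mu_i$. These lie in the interior of $\Theta_i$. As a function of them, $r(S,\cdot)$ is a harmonic polynomial. It is nonconstant because $r(S,\mu)<r^*$, so it has no local maximum. ∎

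**Lemma 2.** *There are $c,\gamma>0$ with $\mathbb Eo_{i,n}\le ce^{-\gamma n}$ for all $i,n$.*

*Proof.* Drop the index $i$. Let $\pi$ be the prior, $L_n$ the likelihood, and $G=[\mu+\rho/3,\mu+2\rho/3]$. By Cauchy–Schwarz, the contribution of $\{x>\mu+\rho\}$ to $o_n$, when this set is nonempty, is at most
$$\frac{\int_{x>\mu+\rho}L_n\,d\pi}{\int_GL_n\,d\pi}\le\frac1{\pi(G)^2}\int_{x>\mu+\rho}\int_G\frac{L_n(x)}{L_n(x')}\,\pi(dx')\,\pi(dx).$$
In the Bernoulli and Gaussian models respectively, the integrand has expectation
$$\Big(1-\frac{(x-x')(x'-\mu)}{x'(1-x')}\Big)^n\quad\text{and}\quad e^{-n(x-x')(x'-\mu)/v}.$$
Here $(x-x')(x'-\mu)\ge\rho^2/9$. The lower tail is symmetric. ∎

The next lemma uses the inverse-probability argument of [4], [9].

**Lemma 3.** *Almost surely, $\theta_i(t)\to\mu_i$ for every $i\in\tilde S^*$. The variables $M(T)/\log T$, $T\ge2$, are uniformly integrable.*

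*Proof.* If no coordinate is bad, an optimal super arm is selected. So for $i\in\tilde S^*$,
$$\mathbb P_t(i\in S'(t))\ge p^*\prod_j(1-q_{j,N_j(t)}).$$
Consequently
$$\mathbb E\sum_tq_{i,N_i(t)}\le\frac1{p^*}\mathbb E\sum_t\mathbb I\{i\in S'(t)\}\,o_{i,N_i(t)}\prod_{j\ne i}(1+o_{j,N_j(t)})\le\frac{\mathbb EO_i}{p^*}\prod_{j\ne i}(1+\mathbb EO_j).$$
The right side is finite by Lemma 2. Thus $i$ is bad in a finite expected number of rounds. As $\rho$ is arbitrary, the first claim follows.

Let $\ell=\lceil\gamma^{-1}\log T\rceil$. In each suboptimal round before $T$, one of three things happens.

- A coordinate in $\tilde S^*$ is bad. The expected number of such rounds is $O(1)$.
- Some $i\in F$ is bad and $N_i(t)\ge\ell$. The expected number is at most $T\sum_i\sum_{n\ge\ell}\mathbb Eq_{i,n}=O(1)$.
- Some $i\in F_{S(t)}$ has $N_i(t)<\ell$. For each $i$, the number of such rounds is stochastically dominated by a sum of $\ell$ geometric variables of mean $1/p^*$.

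After division by $\log T$, the first two counts tend to zero in $L^1$ and the third is bounded in $L^2$. ∎

**Lemma 4.** *Almost surely,*
$$\limsup_{t\to\infty}\frac{\sum_iV_{i,N_i(t)}(\theta_i(t))}{\log t}\le1,\tag{3}$$
$$\sum_{\tau\le t}\mathbb P_\tau(S(\tau)\in\mathcal I^-)=O(\log^3t).\tag{4}$$

*Proof.* Let $V=V_{i,n}$ vanish at $\hat x$, and let $\lambda\in(0,1)$. Convexity gives $V(\hat x+(1-\lambda)(x-\hat x))\le(1-\lambda)V(x)$. A change of variable then gives the standard log-concave estimate
$$\int e^{-(1-\lambda)V}\le(1-\lambda)^{-1}\int e^{-V}.$$
Hence the numerator in (3) exceeds $(1+\varepsilon)\log t$ with probability at most $(1-\lambda)^{-m}t^{-\lambda(1+\varepsilon)}$. This is summable for $\lambda$ near $1$, which proves (3).

The sum in (4) has expectation $O(\log t)$ by Lemma 3. Apply Markov's inequality and Borel–Cantelli along $t=2^k$. ∎

### C. Main Part of the Proof

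Fix a sample path on which (2)–(4) and the convergence in Lemma 3 hold, and on which each $O_i$ is finite for every rational $\rho\le\rho_0$. Also require the strong law for the triggering indicators of each pair $(S,i)$. Constants may depend on the sample path.

*1) Compactness.* If $S\in\mathcal I^-$ is played at a large time $t$, some $i\in F_S$ has $|\theta_i(t)-\mu_i|>\rho_0$. By (2), convexity and (3), $N_i(t)=O(\log t)$. The strong law for triggering now gives
$$M_S(t)=O(\log t),\qquad N_i(t)=\sum_Sp_i^SM_S(t)+o(\log t)\quad(i\in F).$$
By Helly's selection theorem, along a subsequence $M_S(T_k^s)/\log T_k\to y_S(s)$ for all $s$. The limit is nondecreasing, $y(0)=0$, and $N_i(T_k^s)/\log T_k\to n_i(s)$ for $i\in F$.

*2) Proving (F1).* Suppose $I_S(n(s))<s$. By Lemma 1(b), there are $\theta'\in\Lambda_S$ and $\varepsilon>0$ with $r(S,\theta')>r^*$ and
$$\sum_{i\in F_S}(n_i(s)+\varepsilon)(d_i(\theta'_i)+\varepsilon)<s-\varepsilon .$$
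Take a small box around $\theta'$, in the coordinates $\tilde S\cup\tilde S^*$, on which $r(S,\cdot)>r(S^*,\cdot)$.

For $i\in F_S$, (2) shows that side $i$ of the box has posterior mass at least $ce^{-n(d_i(\theta_i')+\varepsilon)}$ after any number $n$ of observations. For $i\in\tilde S^*$, its mass is at least $1/(1+O_i)$ for a suitable $\rho$. A sample in the box leads to a suboptimal play, by Assumption 4.

Thus, for large $k$, every round $t<T_k^s$ has $\mathbb P_t(S(t)\in\mathcal I^-)\ge c'T_k^{-(s-\varepsilon)}$. Summing over $t$ contradicts (4).

*3) Proving (F2).* Suppose $\delta=y_S(s_2)-y_S(s_1)>0$. Let $t_k$ be the last play of $S$ before $T_k^{s_2}$. Along a further subsequence,
$$\frac{\log t_k}{\log T_k}\to s\in[s_1,s_2],\qquad\frac{(N_i(t_k))_{i\in F}}{\log T_k}\to\hat n\ge n(s_1)+\delta p^S .$$
Since $\hat n>0$ on $F_S$, (2), (3) and convexity keep $\theta_i(t_k)$ in a compact subset of $\Theta_i$ for $i\in F_S$. Pass to a limit $\theta$ in these coordinates, and set the other coordinates equal to $\mu$.

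We have $r(S,\theta(t_k))\ge r(S^*,\theta(t_k))$, so Lemma 3 gives $\theta\in\Lambda_S$. By (2) and (3), $\sum_{i\in F_S}\hat n_id_i(\theta_i)\le s$. With (F1) and Lemma 1(a),
$$s_1+\delta I_S(p^S)\le I_S(\hat n)\le s\le s_2.\tag{5}$$
Hence $y$ is Lipschitz and satisfies (F2).

*4) Proving (F3).* Monotone functions that converge pointwise to a continuous limit converge locally uniformly. Therefore $\hat n=n(s)$ in (5). So every closed interval on which $y_S$ is nonconstant contains a point with $I_S(n(s))=s$.

If $s>0$ and $y_S'(s)>0$, then $s$ is a limit of such points, and $n(s)>0$ on $F_S$. Continuity of $I_S$ gives (F3).

*5) Taking expectations.* Almost surely, all limit points of $\sum_S\Delta_SM_S(T)/\log T$ lie in $[C_-,C_+]$. Uniform integrability transfers this to the expectations. ∎

## VII. Proof of Theorem 2

### A. Preliminaries

Put $c_S=\Delta_S^2/2$. By Cauchy–Schwarz, $I_S(n)=c_S/\sum_{i\in F_S}(v_i/n_i)$. Define the concave function
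$$\Phi(\eta)=\sum_{i\in F}v_i\log n_i(\eta)-\sum_Sc_S\eta_S,\qquad\eta\ge0.$$
It attains its maximum $\Phi^*$. With $w_i=v_i/n_i(\eta)$, its maximizers are characterized by
$$\sum_{i\in F_S}w_i\le c_S,\quad\text{with equality if }\eta_S>0.\tag{6}$$
These are also the optimality conditions of (1). So the maximizers of $\Phi$ are the multipliers of (1), and they all give the same $w$.

### B. Facts and Lemmas

**Lemma 5.** *For every fluid path and every $s>0$, the allocation $\eta(s)=y(s)/s$ maximizes $\Phi$.*

*Proof.* Let $\bar v=\sum_{i\in F}v_i$. By (F3), almost everywhere,
$$\sum_i\frac{v_in_i'}{n_i}=\sum_Sy_S'\sum_{i\in F_S}\frac{v_i}{n_i}=\frac1s\sum_Sc_Sy_S'.$$
The terms containing $y'$ therefore cancel when we differentiate $\Phi(\eta(s))$, leaving
$$s\frac d{ds}\Phi(\eta(s))=\sum_Sc_S\eta_S(s)-\bar v.\tag{7}$$
By (F1), $\nabla\Phi(\eta(s))\le0$. Concavity gives
$$\Phi^*-\Phi(\eta(s))\le-\langle\nabla\Phi(\eta(s)),\eta(s)\rangle=\sum_Sc_S\eta_S(s)-\bar v.$$
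Comparing with (7), the function $G(s)=\Phi^*-\Phi(\eta(s))\ge0$ satisfies $(sG)'\le0$.

By (F2), $\eta(s)$ is bounded. By (F1), each $n_i(\eta(s))$ is bounded away from zero. So $G$ is bounded and $sG(s)\to0$ as $s\downarrow0$. Hence $G\equiv0$. ∎

### C. Main Part of the Proof

*1) Parts (a) and (b).* Theorem 1 and Lemma 5 give (a). For (b) it remains to show that all maximizers have the same cost.

Two maximizers differ by a vector $\alpha$ that is supported on the tight constraints of (1) and satisfies $\sum_S\alpha_S\mathbf 1_{F_S}=0$. Such vectors form a space with an integer basis. Tightness shows that each basis vector satisfies
$$\sum_S\alpha_S\langle\mathbf 1_{S^*}-\mathbf 1_S,\mu\rangle^2=0.\tag{8}$$
As $S^*$ and the integer vector $\alpha$ vary, the left side ranges over countably many polynomials in $\mu$. Discard the zero sets of the nonzero ones, which have measure zero.

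For the remaining $\mu$, (8) must be an identity. The coefficient of $\mu_i^2$ then gives $\sum_S\alpha_S(\mathbf 1_{S^*}-\mathbf 1_S)_i^2=0$. For fixed $i$, these entries all lie in $\{0,1\}$ or all lie in $\{0,-1\}$, so the squares can be removed. Hence $\sum_S\alpha_S\Delta_S=0$.

*2) The bound in (c).* Let $\Delta_i=\min\{\Delta_S:i\in F_S\}$. By (6), every maximizer satisfies
$$C(\eta)=\sum_S\frac{2\eta_S}{\Delta_S}\sum_{i\in F_S}w_i\le\sum_{i\in F}\frac{2v_i}{\Delta_i}.$$
Now let $\eta'$ be feasible and $w_i'=v_i/n_i(\eta')$. Then $w_i'\le\Delta_i^2/2$ and $\sum_{i\in F_S}\sqrt{w_i'}\le\Delta_S\sqrt{K/2}$. Therefore
$$\sum_{i\in F}\frac{2v_i}{\Delta_i}\le\sqrt2\sum_{i\in F}n_i(\eta')\sqrt{w_i'}\le\sqrt K\,C(\eta').\tag{9}$$
Thus $C_+\le\sqrt KC^*$.

*3) Sharpness.* Take unit variances and super arms $\{0\},\{1\},\dots,\{K\}$ and $U=\{1,\dots,K\}$. Given $\Delta>0$ and $\Delta'>\sqrt K\Delta$, set $\mu_i=(\Delta-\Delta')/(K-1)$ for $i\ge1$, and $\mu_0=\mu_1+\Delta$. The suboptimal singletons have gap $\Delta$, and $U$ has gap $\Delta'$.

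The solution of (1) is $w_i=\Delta^2/2$, and the constraint of $U$ is slack. So $\mathrm{Reg}(T)/\log T\to2K/\Delta$. Allocating $2/\Delta^2$ to $U$ alone is feasible, so $C^*\le2\Delta'/\Delta^2$. Let $\Delta'\downarrow\sqrt K\Delta$. ∎

*4) Proof of Corollary 1.* Let $\Delta_S^h$ be the gaps under $h$, so that $\Delta_S=\varepsilon\Delta_S^h$. The infimum defining $I_S$ may be restricted to $\theta=\mu+\varepsilon u$ with $u\ge0$ and $\sum_iu_i=\Delta_S^h$. Uniformly on this set,
$$\varepsilon^{-2}d_i(\mu_i+\varepsilon u_i)=(1+o(1))\frac{u_i^2}{2x(1-x)}.$$
So $I_S(\varepsilon^{-2}n)$ equals its Gaussian counterpart up to a factor $1+o(1)$, uniformly in $n$.

By (F2), the rescaled paths $\varepsilon^2y$ are uniformly Lipschitz. Their subsequential limits satisfy the Gaussian (F1) and (F2). If (F1) is strict at a time $s>0$ in the limit, it is strict near $s$ for small $\varepsilon$, so $y_S$ is constant there. This gives (F3). Lemma 5 and step 1 finish the proof. ∎

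## VIII. Proof of Theorem 3

### A. Preliminaries

Rescale rewards so that $B=1$. Put $\nu_i=1-\mu_i$, $v_i=\mu_i\nu_i$ and
$$k_i(x)=d_i(\mu_i+x)=\int_0^x\frac{u\,du}{(\mu_i+u)(\nu_i-u)},\qquad0\le x<\nu_i.$$
The denominator is at most $(\mu_i+x)\nu_i$. For $x\le\nu_i/2$ it is at least $(\mu_i+u)\nu_i/2$. Hence
$$x\le\sqrt{2v_ik_i(x)}+2\nu_ik_i(x),\tag{10}$$
$$k_i(x)\le\min\{x^2/v_i,\ 2x/\nu_i\}\quad\text{for }x\le\nu_i/2.\tag{11}$$
For $a\in\mathbb R_+^F$ define
$$\bar a_i=a_i+4/\nu_i,\qquad w_i=v_i/\bar a_i,\qquad W_S=\Big(\sum_{i\in F_S}(p_i^S)^2w_i\Big)^{1/2}.$$
Note that $\sqrt{w_i}\le\nu_i/2$.

### B. Facts and Lemmas

**Lemma 6.** *If $I_S(a)\ge1$, then*
$$W_S\le\kappa\Delta_S,\qquad p_i^S\nu_i/\bar a_i\le2\kappa\Delta_S\quad(i\in F_S).\tag{12}$$
*If $I_S(a)=1$ and $a>0$ on $F_S$, then*
$$\Delta_S\le\sum_{i\in F_S:\,a_i<4/\nu_i}p_i^S\nu_i+4\max_{i\in F_S}\frac{p_i^S\nu_i}{\bar a_i}+2W_S.\tag{13}$$

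*Proof.* Let $I_S(a)\ge1$, and let $x\ge0$ be supported on $F_S$ with $\sum_ia_ik_i(x_i)\le1$. Then $r(S,\mu+x)\le r^*$, since otherwise shrinking $x$ would give $I_S(a)<1$. Assumption 5 yields $\sum_ip_i^Sx_i\le\kappa\Delta_S$.

By (11), we may take $x_i=p_i^Sw_i/W_S$ for all $i\in F_S$. We may also take a single nonzero coordinate $x_i=\nu_i/(2\bar a_i)$. These two choices give (12).

For (13), Lemma 1(a) and Assumption 5 provide $x\ge0$ with $\sum_ia_ik_i(x_i)\le1$ and $\Delta_S\le\sum_ip_i^Sx_i$. Where $a_i<4/\nu_i$, use $x_i\le\nu_i$. Elsewhere $\bar a_i\le2a_i$, and (10) with Cauchy–Schwarz gives the other two terms. ∎

### C. Main Part of the Proof

Fix a fluid path and let $a=n(s)/s$. Its cost is $\int_0^1\sum_S\Delta_Sy_S'\,ds$. For almost every $s$ with $y_S'(s)>0$, one of the three terms in (13) is at least $\Delta_S/3$. We split the cost accordingly, and use $n_i'=\sum_Sp_i^Sy_S'$.

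*1) The first term.* This part of the cost is at most
$$3\sum_i\nu_i\int_0^1\mathbb I\{n_i<4/\nu_i\}\,n_i'\,ds\le12m.$$

*2) The second term.* Let $g_i=\min\{\Delta_U/p_i^U:i\in F_U\}$. For some $i\in F_S$ we have $\Delta_S\le12p_i^S\nu_i/\bar a_i$. This implies $n_i(s)\le\bar a_i\le12/g_i$. By (12), applied to the minimizing $U$, it also implies $\Delta_S\le24\kappa g_ip_i^S$. This part of the cost is therefore at most $288\kappa m$.

*3) The third term.* Here $W_S\ge\Delta_S/6$. Fix a feasible $\eta^*$, and form $\bar a^*,w^*,W_S^*$ from $a^*=n(\eta^*)$. By subadditivity of $z^{3/4}$ and Cauchy–Schwarz,
$$W_S^3\le\Big(\sum_i(p_i^S)^{3/2}w_i^{3/4}\Big)^2\le(W_S^*)^2\sum_i\frac{p_i^Sw_i^{3/2}}{w_i^*}.$$
With (12), this gives $\Delta_S\le216\kappa^2\sum_ip_i^Sw_i^{3/2}/w_i^*$.

Since $w_i(s)=v_is/(n_i(s)+4s/\nu_i)$, we have
$$\big(s\sqrt{w_i}\big)'\le\frac32\sqrt{w_i}-\frac{w_i^{3/2}n_i'}{2v_i}.$$
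The function $s\sqrt{w_i}$ is nonnegative and tends to $0$ as $s\downarrow0$. Hence $\int_0^1w_i^{3/2}n_i'\,ds\le3v_i\int_0^1\sqrt{w_i}\,ds$. This part of the cost is thus at most $648\kappa^2\int_0^1\sum_i\bar a_i^*\sqrt{w_i}\,ds$. By (12) and Cauchy–Schwarz,
$$\sum_i\bar a_i^*\sqrt{w_i}\le\sum_S\eta_S^*\sum_{i\in F_S}p_i^S\sqrt{w_i}+2m\le\kappa\sqrt K\,C(\eta^*)+2m.$$
Adding the three parts, minimizing over $\eta^*$ and applying Theorem 1 proves the bound.

*4) Tightness.* Take $m=2K+1$ and super arms
$$S^*=\{0,K+1,\dots,2K\},\qquad S_i=(S^*\setminus\{0,K+i\})\cup\{i\},\qquad U=\{1,\dots,K\},$$
where $1\le i\le K$. Given $\Delta<\Delta'<K\Delta$, put $g=(\Delta'-\Delta)/(K-1)$, $\mu_i=x$, $\mu_{K+i}=x+g$ and $\mu_0=\Delta-g$. Then $S_i$ has gap $\Delta$ and $U$ has gap $\Delta'$.

Suppose $Kk_1(\Delta'/K)>k_1(\Delta)$. Condition (F1) for the $S_i$ and convexity give $I_U(n(s))>s$ for $s>0$, so $y_U=0$. Hence $\mathrm{Reg}(T)/\log T\to K\Delta/k_1(\Delta)$. Exploring only $U$ shows that $C^*\le\Delta'/k_1(\Delta)$. The supposition holds in both of the following cases.

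- Let $x=1/2$, $\Delta'=(1+\varepsilon)\sqrt K\Delta$ and $\Delta\downarrow0$. The coefficient tends to infinity and is at least $\sqrt KC^*/(1+\varepsilon)$.
- Let $K\ge3$, $\Delta=1/4$, $\Delta'=1/2$ and $x\downarrow0$. Then $k_1(u)\to-\log(1-u)$. Eventually the coefficient exceeds $m/3$, while $C^*<2$. ∎

## IX. Proof of Theorem 4

We realize the spiral of [21] as the exploration process of CTS. An extra base arm fixes its phase, so that the oscillation survives taking expectations.

### A. Preliminaries

Fix an integer $b\ge3$ and put $\beta=b-1$. Let $H$ be a large integer. Constants in $O(\cdot)$ depend only on $b$, and indices $j\in\{1,2,3\}$ are read cyclically.

The base arms are $0,\dots,4$, with $\mu=(0,0,0,0,1)$. The super arms are $S_0=\{0\}$, $S_1=\{2\}$, $S_2=\{3\}$ and $S_3=\{1,4\}$. Thus $S_j$ always reveals arm $j+1$. It also triggers arm $j$ when an independent coin of bias $1/b$ succeeds.

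Let $\Delta_1=1$, $\Delta_2=\Delta_3=\beta^{-2}$, and
$$r(S_0,\theta)=0,\qquad r(S_j,\theta)=\Delta_j\big(2\theta_j-1-\mathbb I\{j=3\}2^H(1-\theta_4)\big).$$
To obtain realized rewards with these means, replace $\theta_j$ by $bX_j\mathbb I\{j\in S'\}$ and $\theta_4$ by $X_4$, where $X$ is the outcome vector. The expected rewards are affine and nondecreasing, and the triggering probabilities are constant. So all the stated assumptions hold. The optimal super arm is $S_0$, and $S_j$ has gap $\Delta_j$.

Write
$$\pi_j(t)=\mathbb P_t(S(t)=S_j),\qquad x_j=M_{S_j}/b,\qquad Z_j=N_j+H\,\mathbb I\{j=3\},$$
$$z_j(t)=x_j(t)+bx_{j-1}(t)+H\,\mathbb I\{j=3\}-\log_2t .$$

### B. Facts and Lemmas

**Lemma 7.** *For all $t,j,T$ and every event $\mathcal A$,*
$$|\log_2\pi_j(t)+Z_j(t)|\le\log_2(M(t)+2)+5,\tag{14}$$
$$\mathbb E[M(T+1)\mathbb I\{\mathcal A\}]\le5b\lceil\log_2T\rceil\sqrt{\mathbb P(\mathcal A)}+3.\tag{15}$$

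*Proof.* We have $\mathbb P_t(\theta_j>u)=(1-u)^{N_j+1}$ and $u\le\mathbb P_t(1-\theta_4<u)\le(N_4+1)u$. For $j=1,2$, the event $r(S_j,\theta)>0$ thus has probability $2^{-Z_j-1}$.

For $j=3$, this event requires $\theta_3>1/2$ and $1-\theta_4<2^{-H}$. It is implied by $\theta_3>(1+u)/2$ and $1-\theta_4<u2^{-H}$, with $u=1/(N_3+2)$. Its probability therefore lies between $2^{-Z_3-1}/(e(N_3+2))$ and $(N_4+1)2^{-Z_3-1}$.

The three events are independent and each has probability at most $1/2$. So $\pi_j$ lies between a quarter of the corresponding probability and that probability. This proves (14).

Since $\pi_j\le2^{-N_j}$, the expected number of plays of $S_j$ up to $T$ with $N_j\ge\log_2T$ is at most $1$. The remaining suboptimal plays are bounded by a sum of $3\lceil\log_2T\rceil$ geometric variables, each with second moment at most $2b^2$. Cauchy–Schwarz gives (15). ∎

**Lemma 8.** *There are a constant $c=c(b)\ge1$ and an event $\mathcal E$, with $\mathbb P(\mathcal E)\to1$ as $H\to\infty$, on which the following holds. With $e(t)=c(H+\log_2t)^{2/3}$, for all $t$ and $j$,*
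$$z_j(t)\ge-e(t),\qquad S(t)=S_j\ \Rightarrow\ z_j(t)\le e(t).\tag{16}$$

*Proof.* Put $\ell=H+\log_2t$ and $A(t)=\sum_{\tau\le t}\sum_j\pi_j(\tau)$. Let $\mathcal E$ be the event that:

1. for all $n$ and $j$, the number of successes among the first $n$ coins of $S_j$ is within $(n+H)^{2/3}$ of $n/b$;
2. $S_j$ is never played in a round with $\pi_j(t)\le1/(t\ell^2)$;
3. $A(2^k)+M(2^k+1)\le(k+H)^3$ for all $k\ge0$.

The first condition fails with probability tending to $0$, by Hoeffding's inequality. The second fails with probability $O(1/H)$, by a union bound. So does the third, by Markov's inequality, (15) and $\mathbb EA(t)=\mathbb EM(t+1)$.

On $\mathcal E$, (14) reads $\log_2\pi_j(t)=-Z_j(t)+O(\log\ell)$. Since $Z_j$ is nondecreasing, $A(t)\ge t2^{-Z_j(t)-O(\log\ell)}$. Condition 3 then gives $Z_j(t)\ge\log_2t-O(\log\ell)$.

Condition 2 gives $Z_j(t)\le\log_2t+O(\log\ell)$ whenever $S_j$ is played. Applying this at the last play of $S_j$, together with condition 1, shows that $M_{S_j}(t)=O(\ell)$. Condition 1 now gives $z_j(t)=Z_j(t)-\log_2t+O(\ell^{2/3})$, and (16) follows. ∎

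### C. Main Part of the Proof

*1) Dividing time into stages.* Work on $\mathcal E$. Put $t_0=1$ and $j_k\equiv1-k\pmod3$. Let $t_{k+1}$ be the first $t\ge t_k$ with $z_{j_k-1}(t)\le e(t)$. Put $h_k=z_{j_k-1}(t_k)$ and $H_k=\beta^kH$. We prove by induction that, with $j=j_k$,
$$z_j(t_k),\ z_{j+1}(t_k)\le2e(t_k),\qquad H_k/2\le h_k\le2H_k,\qquad\log_2t_k\le3H_k.\tag{17}$$
This holds for $k=0$, since $z(1)=(0,0,H)$.

For $t_k\le t\le t_{k+1}$, let $u=\log_2(t/t_k)$ and $\delta_l=x_l(t)-x_l(t_k)$. By (16), $\delta_{j-1}=0$. Hence
$$\begin{aligned}z_j(t)&=z_j(t_k)+\delta_j-u,\\ z_{j+1}(t)&=z_{j+1}(t_k)+\delta_{j+1}+b\delta_j-u,\\ z_{j-1}(t)&=h_k+b\delta_{j+1}-u.\end{aligned}$$
During the stage, $z_j$ increases only when $S_j$ is played, and then by at most $1$. So (16) gives $-e(t)\le z_j(t)\le2e(t)$, and the first equation gives $\delta_j=u+O(e(t))$.

At any play of $S_{j+1}$, the second equation and (16) give $\delta_{j+1}+\beta u\le O(e(t))$. Thus $\delta_{j+1}=O(e(t))$ throughout the stage. It follows that
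$$z_{j-1}(t)=h_k-u+O(e(t)),\qquad z_{j+1}(t)=\beta u+O(e(t)).$$
As long as $u\le3H_k$, we have $e(t)=O(H_k^{2/3})$. For large $H$ the stage therefore ends before $u$ reaches $3H_k$. At its end $|z_{j-1}|\le e$, so
$$\log_2(t_{k+1}/t_k)=h_k+O(H_k^{2/3}),\qquad h_{k+1}=\beta h_k+O(H_k^{2/3}).$$
The relative errors $O(H_k^{-1/3})$ sum to $O(H^{-1/3})$. Hence $h_k=H_k(1+O(H^{-1/3}))$ uniformly in $k$, and (17) holds for $k+1$.

*2) Evaluating the regret.* Let $s_k=H_0+\dots+H_{k-1}$ and $T_k=2^{s_k}$ for $k\ge1$. These times are deterministic. Step 1 shows that, on $\mathcal E$, $\log_2t_k=s_k(1+O(H^{-1/3}))$ and
$$x_l(T_k)=\sum_{k'<k:\ j_{k'}=l}H_{k'}+O(H^{-1/3}s_k).$$
If $k\equiv1\pmod3$, the sum for $l=1$ is at least $H_{k-1}\ge s_k/2$. If $k\equiv0\pmod3$, it is at most $s_{k-2}\le s_k/\beta^2$. The sums for $l=2,3$ total at most $s_k$.

Now $\mathrm{Reg}(T_k-1)=b\,\mathbb E\sum_l\Delta_lx_l(T_k)$. By (15), the complement of $\mathcal E$ contributes at most $5bs_k\sqrt{1-\mathbb P(\mathcal E)}+3$. Fixing $H$ large enough, we obtain
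$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log_2T}\ge\frac b3,\qquad\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log_2T}\le\frac{3b}{\beta^2}.$$
Choose $b$ with $\beta^2>9R$. ∎

## X. Conclusion

We showed that (i) the exploration of CTS obeys a reflection problem in logarithmic time, (ii) in linear Gaussian semi-bandits its regret coefficient is given by proportional fairness and is within a sharp factor $\sqrt K$ of optimal, (iii) a tight comparison of the same kind holds for Beta posteriors, and (iv) in general the coefficient need not exist.

These results concern a fixed instance as $T\to\infty$ and do not shorten the transient of [12]. When several fluid paths exist, Theorem 1 does not say which ones CTS follows. We also leave open whether the coefficient always exists for Bernoulli linear semi-bandits.
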